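# Exact Thresholds for the Global Convergence of Potential Mixing in Discretized Kohn–Sham Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the self-consistent field (SCF) iteration with potential mixing for the discretized Kohn–Sham (KS) equation. The charge density is computed from the Fermi–Dirac distribution at any inverse temperature $\beta$, or at zero temperature under a uniform gap of any size. Suppose that the Hartree and exchange-correlation energy is a positive semidefinite form $\frac12\rho^TB\rho$ plus a concave function, as it is for Dirac exchange. Let $\Gamma$ be the supremum, over all potentials, of the largest eigenvalue of $B$ times the response matrix. We prove that simple mixing drives the residual to zero from every initial potential if its step size satisfies $0<\alpha\le\min\{1,2/(1+\Gamma)\}$. This removes the smallness condition of Liu, Wen, Wang, Ulbrich and Yuan. The interval is exact for every discretization with at least two unoccupied states: each larger step size has a periodic orbit for some local ionic potential and some functional in the class. We also treat the elliptic preconditioner with a Fermi–Dirac density and a $\theta$-Lipschitz exchange-correlation potential. Parameters that give global convergence for all such problems exist if and only if $\beta\theta\le4$. A variant that lags the concave part of the energy drives the residual to zero for every $\beta$.

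## 1 Introduction

Consider a discretization of the KS model with $n$ degrees of freedom and $p$ occupied states, $1\le p<n$. Let $L\ne0$ be the positive semidefinite matrix representing the Laplacian, $L^\dagger$ its pseudo-inverse, $V_{ion}$ the symmetric matrix of ionic potentials, and $e$ the vector of ones. Charge densities lie in $\mathcal D=\{\rho\in[0,1]^n: e^T\rho=p\}$. The interaction energy, the potential and the Hamiltonian are

$$\Phi(\rho)=\tfrac12\rho^TL^\dagger\rho+E_{xc}(\rho),\qquad \mathcal V(\rho)=\nabla\Phi(\rho),\qquad H(V)=\tfrac12L+V_{ion}+\mathrm{Diag}(V),$$

where the exchange-correlation energy $E_{xc}$ is continuously differentiable near $\mathcal D$.

Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $H(V)$, with orthonormal eigenvectors $q_a$. The density generated by $V$ is $F(V)=\mathrm{diag}(\sum_af_aq_aq_a^T)$. Unless stated otherwise, our results hold for both of the following choices of occupation numbers.

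- **(FD)** Fermi–Dirac: $f_a=1/(1+e^{\beta(\lambda_a-\mu)})$, where $0<\beta<\infty$ and $\mu=\mu(V)$ is determined by $\sum_af_a=p$. We set $\kappa=\beta/4$.
- **(UWP)** Uniformly well posed: $\lambda_{p+1}-\lambda_p\ge\delta>0$ for all $V$, with $f_a=1$ for $a\le p$ and $f_a=0$ otherwise. We set $\kappa=1/\delta$.

The KS equation states that the residual

$$r(V):=V-\mathcal V(F(V))$$

vanishes. Two basic SCF methods for solving it are the simple mixing scheme

$$V^{k+1}=V^k-\alpha\,r(V^k)\tag{1.1}$$

and the approximate Newton scheme with the elliptic (Kerker) preconditioner [11, 12],

$$V^{k+1}=V^k-\alpha(I+\tau L^\dagger)^{-1}r(V^k),\qquad\tau>0.\tag{1.2}$$

Global convergence of the SCF iteration was proved under smallness conditions in [20, 14]. Liu, Wen, Wang, Ulbrich and Yuan [15, Theorems 4.3 and 4.5] weakened these conditions. They assume $\|\nabla^2E_{xc}\|\le\theta$ and

$$\kappa(\|L^\dagger\|+\theta)<1,\tag{1.3}$$

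and show that (1.1) converges linearly for $0<\alpha<2/(1+\kappa(\|L^\dagger\|+\theta))$. Condition (1.3) makes the undamped map a contraction, so it excludes the problems for which mixing is needed. The bound on $\nabla^2E_{xc}$ also excludes the Dirac exchange energy

$$E_{xc}(\rho)=-\tfrac34\gamma\sum_i|\rho_i|^{4/3},\qquad\gamma>0.\tag{1.4}$$

Later local results can be found in [2, 6, 7]. The closest global result is due to Herbst and Levitt [10, Theorem 1], who build on Gonze [9]. They work at positive temperature with an energy that is $C^2$ on the closed set of density matrices. For each initial point they find $\alpha_0>0$ such that the residual tends to zero when $\alpha<\alpha_0$, and the iterates converge if the energy is analytic. Their class of energies includes nonlocal ones, but $\alpha_0$ is not explicit. Cai and Lindsey [5] identify simple mixing with mirror descent and prove complexity bounds for the convex Hartree model.

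For (1.2), the global result in [15, Theorem 5.1] needs a condition at least as strong as (1.3), while [15, Theorem 5.3] gives local convergence when $\delta>\theta$. Levitt [13] treats small defects in the model without exchange-correlation. It is observed in [10] that a preconditioned direction need not decrease the energy.

We go beyond these results in three ways.

(i) We remove (1.3) and require only an upper bound on the curvature of $\Phi$. The admissible step sizes for (1.1) are determined exactly for this class of functionals when $p\le n-2$ (Theorems 3.2 and 3.5). For smoother functionals and step sizes below $2/(1+\Gamma)$, we also obtain an explicit residual bound, and linear convergence for almost every local ionic potential (Theorem 3.6).

(ii) If $\nabla E_{xc}$ is $\theta$-Lipschitz and $\kappa\theta\le1$, then (1.2) converges globally with parameters independent of $L$ (Theorem 4.2). Under (FD) with $\kappa\theta>1$, for every $\tau$ there is a problem with a unique solution on which (1.2) fails for every step size (Theorem 4.3).

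(iii) Under the curvature bound of (i), an undamped variant of (1.2) drives the residual to zero for every $\kappa$ (Theorem 4.4).

Several of our tools are known. The free energy is the merit function of [9, 10]. Descent of damped difference-of-convex iterations, which corresponds to $B=0$ below, is proved in [17]. A gain criterion that excludes two-cycles goes back to Marcus and Westervelt [16] for neural networks with scalar nonlinearities. Lemma 4.1 is modeled on the analysis of three-operator splitting [8], and the scheme in (iii) is an inexact version of the difference-of-convex algorithm [19].

Section 2 collects properties of the density map. Section 3 treats simple mixing, and Section 4 treats the preconditioned scheme. All norms are Euclidean or spectral.

## 2 The Density Map and the Free Energy

### 2.1 The Jacobian of the Density Map

Define

$$\Omega(V)=p\mu-\beta^{-1}\sum_a\log\big(1+e^{-\beta(\lambda_a-\mu)}\big)\ \text{ under (FD)},\qquad\Omega(V)=\sum_{a\le p}\lambda_a\ \text{ under (UWP)}.$$

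The response matrix is $\chi(V):=-\partial_VF(V)$.

**Lemma 2.1.**

1. The function $\Omega$ is real analytic and concave, $\nabla\Omega=F$, $\chi e=0$ and $0\preceq\chi\preceq\kappa I$.
2. Under (FD), $\chi(V)$ is positive definite on $e^\perp$, and $\chi(V)\preceq\beta\,\mathrm{Diag}(F(V))$.
3. Suppose that the $p$th smallest entry of $W$ is less than the $(p+1)$st. As $t\to\infty$, $F(tW)$ tends to the indicator vector of the $p$ smallest entries, and $\chi(tW)\to0$.

*Proof.* Under (FD), $\mu(V)$ is analytic by the implicit function theorem. Under (UWP), the occupied spectral projector is analytic because of the gap. Hence $\Omega$ is analytic. Under (FD), the partial derivative in $\mu$ of the expression defining $\Omega$ is $p-\sum_af_a=0$. Thus $\nabla\Omega=F$ in both cases.

For $\lambda_a\neq\lambda_b$ let $w_{ab}=(f_a-f_b)/(\lambda_b-\lambda_a)$. For $\lambda_a=\lambda_b$ let $w_{ab}=\beta f_a(1-f_a)$ under (FD) and $w_{ab}=0$ under (UWP). Then $0\le w_{ab}\le\kappa$. The derivative formula for spectral functions [15, Lemmas 3.1 and 3.3] shows that, at fixed $\mu$, the response is the matrix $\chi_0$ with

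$$z^T\chi_0z=\sum_{a,b}w_{ab}\big(q_a^T\mathrm{Diag}(z)q_b\big)^2.$$

Under (FD), the variation of $\mu$ replaces $z$ by $z-ce$, where $c$ is fixed by $e^T\chi_0(z-ce)=0$. Under (UWP), $\chi_0e=0$. In both cases,

$$z^T\chi z=\min_{c\in\mathbb R}\ \sum_{a,b}w_{ab}\big(q_a^T\mathrm{Diag}(z-ce)q_b\big)^2.\tag{2.1}$$

This gives part 1.

Under (FD) all $w_{ab}$ are positive, so $\chi$ is definite on $e^\perp$. Moreover, $w_{ab}/\beta$ is the logarithmic mean of $f_a(1-f_b)$ and $f_b(1-f_a)$. Therefore

$$w_{ab}\le\tfrac\beta2\big(f_a(1-f_b)+f_b(1-f_a)\big)\le\tfrac\beta2(f_a+f_b).\tag{2.2}$$

Taking $c=0$ in (2.1) gives $z^T\chi z\le\beta\sum_iF_i(V)z_i^2$, which proves part 2.

For part 3, note that $H(tW)/t\to\mathrm{Diag}(W)$. Hence the gap $g=\lambda_{p+1}-\lambda_p$ tends to infinity, and the projector onto the $p$ lowest states tends to a coordinate projector. Under (FD), the number $S=\sum_{a\le p}(1-f_a)=\sum_{b>p}f_b$ satisfies

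$$S^2=\sum_{a\le p<b}(1-f_a)f_b\le p(n-p)e^{-\beta g}\to0.$$

This gives the limit of $F$. Finally, $w_{ab}\le1/g$ when $a\le p<b$. The weights with both indices on the same side of the gap tend to zero by (2.2) under (FD), and vanish under (UWP). ∎

For a positive semidefinite matrix $B$, define

$$\Gamma=\Gamma(B):=\sup_{V\in\mathbb R^n}\lambda_{\max}(B\chi(V)).\tag{2.3}$$

For $B=L^\dagger$, the number $1+\Gamma$ is the supremum of the largest eigenvalue of the dielectric matrix $I+L^\dagger\chi(V)$. Adding a diagonal matrix to $V_{ion}$ only translates $V$, so it changes neither $\Gamma$ nor (UWP).

**Lemma 2.2.** We have $\Gamma\le\kappa\|B\|$. Under (FD) we also have $\Gamma\le\frac{\beta p}{4}R$, where $R=\max_{i,j}(B_{ii}-2B_{ij}+B_{jj})$.

*Proof.* The matrices $B\chi$ and $B^{1/2}\chi B^{1/2}$ have the same eigenvalues, which gives the first bound. If $z=B^{1/2}x$ with $\|x\|=1$, then $|z_i-z_j|\le\sqrt R$. Choose $c$ with $\max_i|z_i-c|\le\sqrt R/2$. Lemma 2.1 gives $z^T\chi z=(z-ce)^T\chi(z-ce)\le\beta pR/4$. ∎

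### 2.2 The Free Energy

Define the Bregman distance and the free energy by

$$D(V,W)=\Omega(W)+F(W)^T(V-W)-\Omega(V)\ge0,\qquad\mathcal E(V)=\Omega(V)-V^TF(V)+\Phi(F(V)).$$

Concavity of $\Omega$ gives $\mathcal E\ge\Omega(0)+\min_{\mathcal D}\Phi$. With $s=F(V)-F(W)$, the definitions give

$$D(V,W)+D(W,V)=-s^T(V-W),\tag{2.4}$$

$$\mathcal E(V)-\mathcal E(W)=-D(V,W)-V^Ts+\Phi(F(V))-\Phi(F(W)).\tag{2.5}$$

Put $Q(s)=s^TBs/(2\Gamma)$. If $\Gamma=0$, then $BF$ is constant, so $Bs=0$, and we set $Q=0$.

The next lemma is the usual cocoercivity estimate, in a strict form. Strictness will allow us to include the endpoint of the step size interval.

**Lemma 2.3.** Let $s=F(V)-F(W)$. Then $D(V,W)\ge\|s\|^2/(2\kappa)$ and $D(V,W)\ge Q(s)$. The second inequality is strict if $s\ne0$.

*Proof.* The function $h=D(\cdot,W)$ is nonnegative, with $\nabla h(V)=-s$ and $\nabla^2h=\chi$. Taylor's formula gives, for every $z$,

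$$0\le h(V+z)=D(V,W)-s^Tz+\int_0^1(1-t)\,z^T\chi(V+tz)z\,dt.\tag{2.6}$$

The choice $z=s/\kappa$ proves the first inequality. It also settles the remaining claims when $Q(s)=0$.

Let $Q(s)>0$ and $z=Bs/\Gamma$. Then $s^Tz=2Q(s)$. Since $B\chi B\preceq\Gamma B$, we have $z^T\chi z\le2Q(s)$. Hence (2.6) gives $D(V,W)\ge Q(s)$.

Equality would force $z^T\chi(V+tz)z=2Q(s)$ on $[0,1]$, and then on $\mathbb R$ by analyticity. The function $t\mapsto z^TF(V+tz)$ would be affine with nonzero slope. This is impossible because $F$ is bounded. ∎

## 3 Convergence of the Simple Mixing Scheme

### 3.1 Global Convergence Analysis

**Assumption 3.1.** There is a positive semidefinite matrix $B\ne0$ such that $\psi(\rho):=\Phi(\rho)-\frac12\rho^TB\rho$ is concave on $\mathcal D$.

For every concave $E_{xc}$, including (1.4), we may take $B=L^\dagger$. If $\nabla^2E_{xc}\preceq\theta I$ with $\theta\ge0$, we may take $B=L^\dagger+\theta I$. With $\Gamma$ given by (2.3), set

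$$\alpha_*:=\min\Big\{1,\frac2{1+\Gamma}\Big\}.$$

**Theorem 3.2.** Suppose that Assumption 3.1 holds and $0<\alpha\le\alpha_*$. For every $V^0$, the sequence generated by (1.1) is bounded, $\mathcal E(V^k)$ is nonincreasing, and $r(V^k)\to0$. In particular, every accumulation point solves the KS equation.

*Proof.* Since $\alpha\le1$, the iterates stay in the compact convex hull of $V^0$ and $\mathcal V(\mathcal D)$.

Let $V^+=V-\alpha r(V)$, $d=V^+-V$ and $s=F(V^+)-F(V)$. Write $D_1=D(V^+,V)$ and $D_2=D(V,V^+)$. Assumption 3.1 gives

$$\Phi(F(V^+))-\Phi(F(V))\le\mathcal V(F(V))^Ts+\tfrac12s^TBs.$$

We also have $\mathcal V(F(V))-V^+=(\alpha^{-1}-1)d$, and $d^Ts=-(D_1+D_2)$ by (2.4). Substituting these relations into (2.5) yields

$$\mathcal E(V)-\mathcal E(V^+)\ge\frac1\alpha\Big[D_1+(1-\alpha)D_2-\frac\alpha2s^TBs\Big].\tag{3.1}$$

Since $\alpha\le1$ and $D_2\ge Q(s)$, it follows that

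$$\mathcal E(V)-\mathcal E(V^+)\ge\frac1\alpha\Big[D_1-\big(\alpha(1+\Gamma)-1\big)Q(s)\Big]\ge\frac{D_1-Q(s)}\alpha.\tag{3.2}$$

The last inequality uses $\alpha(1+\Gamma)\le2$.

By Lemma 2.3, $D_1-Q(s)$ is a continuous nonnegative function of $V$ that vanishes only when $s=0$. Its values along the iterates are summable because $\mathcal E$ is bounded below. By compactness, $s^k:=F(V^{k+1})-F(V^k)\to0$.

The residuals $r^k=r(V^k)$ satisfy

$$r^{k+1}=(1-\alpha)r^k-\big[\mathcal V(F(V^{k+1}))-\mathcal V(F(V^k))\big].\tag{3.3}$$

The bracket tends to zero because $\mathcal V$ is uniformly continuous on $\mathcal D$. Since $0\le1-\alpha<1$, we conclude that $r^k\to0$. ∎

**Remark 3.3.** If $\|\nabla^2E_{xc}\|\le\theta$, Lemma 2.2 gives $\Gamma\le\kappa(\|L^\dagger\|+\theta)$. When (1.3) fails, Theorem 3.2 therefore covers the whole interval

$$0<\alpha\le\frac{2}{1+\kappa(\|L^\dagger\|+\theta)}.$$

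This is the step size formula of [15], now valid without its smallness hypothesis. For concave $E_{xc}$ of any magnitude, $\alpha\le\min\{1,2/(1+\kappa\|L^\dagger\|)\}$ suffices.

**Remark 3.4.** Condition (UWP) is restrictive. For the explicit step sizes it is enough that $\lambda_{p+1}-\lambda_p\ge\delta$ holds at the iterates. Let $P(V)$ be the occupied projector. If $V$ and $W$ are iterates, then

$$D(V,W)=\mathrm{tr}\big(H(V)(P(W)-P(V))\big)\ge\tfrac\delta2\|P(W)-P(V)\|_F^2\ge\tfrac\delta2\|F(W)-F(V)\|^2.$$

For $\alpha\le1$, inequality (3.1) then gives a decrease of at least $((2-\alpha)\delta-\alpha\|B\|)\|s\|^2/(2\alpha)$. As above, $r^k\to0$ whenever $0<\alpha\le1$ and $\alpha<2\delta/(\delta+\|B\|)$.

### 3.2 Optimality of the Step Size

We next show that $\alpha_*$ cannot be increased. The matrices $L$, $V_{ion}$ and $B$, and the choice of (FD) or (UWP), are arbitrary and fixed.

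**Theorem 3.5.**

1. Let $2/(1+\Gamma)<\alpha<2$ and $\Phi(\rho)=\frac12\rho^TB\rho$. There is $v\in\mathbb R^n$ such that (1.1), with ionic potential $V_{ion}+\mathrm{Diag}(v)$, has an orbit of period two.
2. Let $\alpha>1$ and $p\le n-2$. There is a concave $C^\infty$ function $\psi$ such that (1.1), with $\Phi(\rho)=\frac12\rho^TB\rho+\psi(\rho)$, has an orbit of period three. If $\alpha<2$, this orbit can be chosen attracting.

Consequently, let $p\le n-2$ and $\alpha>0$. Then $r(V^k)\to0$ for all initial points, all diagonal changes of $V_{ion}$, and all functionals satisfying Assumption 3.1 with the given $B$, **if and only if** $\alpha\le\alpha_*$.

*Proof.* 1) Let $\omega=2/\alpha-1\in(0,\Gamma)$. Choose $U$ with $\lambda_{\max}(B^{1/2}\chi(U)B^{1/2})>\omega$, and consider

$$h(x)=D(U+B^{1/2}x,U)-\tfrac\omega2\|x\|^2.$$

We have $h(0)=0$ and $\nabla h(0)=0$, and $\nabla^2h(0)$ has a positive eigenvalue. Since $F$ is bounded, $D(\cdot,U)$ grows at most linearly. Hence $h$ has a maximizer $x$ with $h(x)>0$, and $d=B^{1/2}x\ne0$. Multiplying $\nabla h(x)=0$ by $B^{1/2}$ gives

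$$B\big(F(U+d)-F(U)\big)=-\omega d.$$

Set $v=U+d/\alpha-BF(U)$. In the variable $Y=V+v$, the iteration for the modified ionic potential is

$$Y\mapsto Y-\alpha\big(Y-v-BF(Y)\big).$$

It maps $U$ to $U+d$. It maps $U+d$ to $U+d-\alpha(1-\alpha^{-1}+\omega)d=U$.

2) Let $\zeta=1/\alpha\in(0,1)$, and read the indices $j\in\{1,2,3\}$ cyclically. Let $W_j$ have entries $0,\ 1,\ 1-\zeta$ in positions $j,\ j+1,\ j+2$. Among the positions $4,\dots,n$, give $p-1$ of them the value $-1$ and the others the value $2$, in the same way for all $j$. By Lemma 2.1, as $t\to\infty$,

$$\rho_j:=F(tW_j)\to e_j+\bar u,\qquad\chi(tW_j)\to0,$$

where $\bar u$ is the indicator vector of the entries $-1$.

Let $Z_j=(1-\zeta)W_j+\zeta W_{j+1}$. Its entries in positions $j,\ j+1,\ j+2$ are

$$\zeta(1-\zeta),\qquad1-\zeta,\qquad(1-\zeta)^2+\zeta.$$

The first of these is strictly the smallest. Hence $Z_j^T(e_j+\bar u)<Z_i^T(e_j+\bar u)$ for $i\ne j$. For large $t$, the vectors $y_j=tZ_j-B\rho_j$ therefore satisfy $y_j^T\rho_j<y_i^T\rho_j$ for $i\ne j$.

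It follows that the concave function $\min_iy_i^T\rho$ equals $y_j^T\rho$ near $\rho_j$. Convolve it with a nonnegative even mollifier of sufficiently small support. The result $\psi$ is smooth and concave, and $\nabla\psi=y_j$ near $\rho_j$. Thus $\mathcal V(\rho_j)=tZ_j$, and (1.1) maps $tW_j$ to

$$(1-\alpha)tW_j+\alpha tZ_j=tW_{j+1}.$$

The Jacobian of the iteration at $tW_j$ is $(1-\alpha)I-\alpha B\chi(tW_j)$. Its norm is less than one if $\alpha<2$ and $t$ is large.

On either orbit the residual is periodic and nonzero. Every $\alpha>\alpha_*$ is covered by one of the two parts, so the last assertion follows from Theorem 3.2. ∎

In part 1, $E_{xc}=0$ if $B=L^\dagger$, and $E_{xc}=\frac\theta2\|\rho\|^2$ if $B=L^\dagger+\theta I$. Both functionals belong to the class considered in [15]. The explicit bound in Remark 3.3 is also attained. Under (FD), take $n=2p$, $V_{ion}=0$ and $L$ a multiple of $I$. Then $\chi(0)=\kappa(I-ee^T/n)$, so $\Gamma(L^\dagger+\theta I)=\kappa(\|L^\dagger\|+\theta)$.

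### 3.3 Convergence Rates

**Theorem 3.6.** Suppose that Assumption 3.1 holds and that $E_{xc}$ is $C^2$ on an open set containing $F(\mathbb R^n)$. Let $0<\alpha\le1$, and assume that $c:=\min\{1,2-\alpha(1+\Gamma)\}>0$. Let $\{V^k\}$ be generated by (1.1).

1. If $\ell>0$ is a Lipschitz constant of $\mathcal V$ on $\{F(V^k)\}$, then for all $m\ge1$,
$$\min_{0\le k<m}\|r^k\|^2\le\frac1{\alpha m}\Big(\|r^0\|^2+\frac{2\kappa\ell^2}{c}\big(\mathcal E(V^0)-\inf\mathcal E\big)\Big).$$
2. If $E_{xc}$ is analytic on that open set, then $V^k$ converges to a solution.
3. For almost every $v\in\mathbb R^n$, the iteration with ionic potential $V_{ion}+\mathrm{Diag}(v)$ converges R-linearly to a solution, for every $V^0$ and every such $\alpha$.

Under (FD), all entries of $F(V)$ are positive, so all three parts apply to (1.4).

*Proof.* 1) A constant $\ell$ exists because the densities lie in the image under $F$ of a compact set. The first inequality in (3.2) and Lemma 2.3 give

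$$\mathcal E(V^k)-\mathcal E(V^{k+1})\ge\frac c\alpha D(V^{k+1},V^k)\ge\frac{c\|s^k\|^2}{2\alpha\kappa}.$$

By (3.3) and convexity of the squared norm,

$$\|r^{k+1}\|^2\le(1-\alpha)\|r^k\|^2+\frac{\ell^2}{\alpha}\|s^k\|^2.$$

Set $\varepsilon=c/(2\kappa\ell^2)$ and $\mathcal G=\mathcal E+\varepsilon\|r\|^2$. Combining the two estimates, we obtain

$$\mathcal G(V^k)-\mathcal G(V^{k+1})\ge\varepsilon\alpha\|r^k\|^2.\tag{3.4}$$

Summation proves part 1.

2) As in [10], we use the Łojasiewicz inequality, in the following form [1, Theorem 3.2]. Let $\mathcal G$ be analytic and $\{V^k\}$ bounded. Suppose that, for some $C_0>0$,

$$\mathcal G(V^k)-\mathcal G(V^{k+1})\ge C_0\|\nabla\mathcal G(V^k)\|\,\|V^{k+1}-V^k\|,$$

and that $\mathcal G(V^{k+1})=\mathcal G(V^k)$ implies $V^{k+1}=V^k$. Then $V^k$ converges.

Here $\nabla\mathcal E=\chi r$, so $\|\nabla\mathcal G\|\le C\|r\|$ on compact sets. Since $\|V^{k+1}-V^k\|=\alpha\|r^k\|$, both hypotheses follow from (3.4).

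3) In the variable $Y=V+v$, the residual of the modified problem is $r(Y)-v$. By Sard's theorem, almost every $v$ is a regular value of the $C^1$ map $r:\mathbb R^n\to\mathbb R^n$. Fix such a $v$, and let $r$ and $\mathcal G$ now refer to the modified problem. The Jacobian of $r$ is invertible at each solution, so the solutions are isolated.

The iterates are bounded and their successive differences tend to zero. Their set of accumulation points is therefore connected, and hence is a single solution $V^*$.

Near $V^*$ we have $\|V-V^*\|\le C\|r(V)\|$ and $\nabla\mathcal E(V)=O(\|V-V^*\|)$. Thus $\mathcal G(V)-\mathcal G(V^*)\le C'\|r(V)\|^2$. By (3.4), the nonnegative numbers $\mathcal G(V^k)-\mathcal G(V^*)$ eventually decrease by a fixed factor at each step. They bound $\varepsilon\alpha\|r^k\|^2$, so $r^k$ and $V^k-V^*$ tend to zero R-linearly. ∎

## 4 Convergence Analysis of the Elliptic Preconditioner

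### 4.1 Global Convergence Analysis

The threshold $\alpha_*$ deteriorates as the dielectric eigenvalues grow. We now determine when (1.2) converges with parameters that do not depend on $L$.

**Lemma 4.1.** Let $K\ne0$ be positive semidefinite, and let $N:\mathcal D\to\mathbb R^n$ be $\theta$-Lipschitz. Suppose that $\tau>0$ and $\eta:=\frac2{\kappa\tau}-\frac1{\tau^2}-\theta^2\ge0$. Then

$$G(V)=V-(I+\tau K)^{-1}\big(V-KF(V)-N(F(V))\big)$$

is nonexpansive. If $\eta>0$, it is a contraction with factor $\nu=\sqrt{A/(1+A)}$, where $A=\tau\|K\|/2+\theta^2/\eta$.

*Proof.* Given $V$ and $W$, put

$$d=V-W,\quad d'=G(V)-G(W),\quad s=F(W)-F(V),\quad g=N(F(W))-N(F(V)).$$

Then $\|g\|\le\theta\|s\|$, and $s^Td\ge\|s\|^2/\kappa$ by (2.4) and Lemma 2.3.

The vector $y=d-d'$ satisfies $(I+\tau K)y=d+Ks+g$, that is, $K(\tau y-s)=d'+g$. Since $x^TKx\ge\|Kx\|^2/\|K\|$ for all $x$, we obtain

$$\begin{aligned}\frac{2\|d'+g\|^2}{\tau\|K\|}&\le\frac2\tau(\tau y-s)^T(d'+g)\\&=\|d\|^2-\|d'\|^2-\Big\|y-g-\frac s\tau\Big\|^2+\|g\|^2+\frac{\|s\|^2}{\tau^2}-\frac2\tau s^Td\\&\le\|d\|^2-\|d'\|^2-\eta\|s\|^2.\end{aligned}$$

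Hence $\|d'\|\le\|d\|$. If $\eta>0$, the Cauchy–Schwarz inequality gives

$$\|d'\|^2\le\big(\|d'+g\|+\theta\|s\|\big)^2\le A\Big(\frac{2\|d'+g\|^2}{\tau\|K\|}+\eta\|s\|^2\Big)\le A\big(\|d\|^2-\|d'\|^2\big).\qquad∎$$

**Theorem 4.2.** Suppose that $\nabla E_{xc}$ is $\theta$-Lipschitz on $\mathcal D$, and let $\tau=\kappa$ in (1.2).

1. If $\kappa\theta<1$, the KS equation has a unique solution $V^*$. For every $V^0$ and every $\alpha\in(0,1]$,
$$\|V^k-V^*\|\le(1-\alpha+\alpha\nu)^k\|V^0-V^*\|,$$
where $\nu^2=A/(1+A)$ and $A=\frac{\kappa\|L^\dagger\|}2+\frac{\kappa^2\theta^2}{1-\kappa^2\theta^2}$.
2. If $\kappa\theta=1$, then $V^k$ converges to a solution for every $V^0$ and every $\alpha\in(0,1)$.

*Proof.* Apply Lemma 4.1 with $K=L^\dagger$, $N=\nabla E_{xc}$ and $\eta=\kappa^{-2}-\theta^2$. The scheme iterates the map $(1-\alpha)I+\alpha G$, whose fixed points are the solutions. Part 1 is the contraction principle.

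For part 2, a solution exists by Brouwer's theorem, since $\mathcal V\circ F$ is continuous and bounded. If $G$ is nonexpansive and has a fixed point, the iterates of $(1-\alpha)I+\alpha G$ converge to a fixed point for $0<\alpha<1$. This is the Krasnosel'skii–Mann theorem [3, Chapter 5]. ∎

Under (UWP), the condition $\kappa\theta<1$ reads $\delta>\theta$. This is the gap condition of the local result [15, Theorem 5.3]. The parameters in Theorem 4.2 are independent of $L$, although the rate is not.

### 4.2 A Counterexample

Beyond $\kappa\theta=1$, the preconditioner can turn the ground state into a repelling point, whatever the step size.

**Theorem 4.3.** Assume (FD), and let $\beta\theta>4$ and $\tau>0$. There is a problem with $n=3$, $p=1$, $Le=0$, diagonal $V_{ion}$ and $E_{xc}(\rho)=-\frac\theta2\|\rho\|^2$ that has the following properties.

1. The KS equation has a unique solution $V^*$. It minimizes $\mathcal E$, and simple mixing converges to it from every initial point when $0<\alpha\le\alpha_*$, with $B=L^\dagger$.
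2. For every $\alpha>0$ and almost every $V^0$, the residuals of (1.2) do not tend to zero.

*Proof.* Let $u_1=(1,0,-1)^T/\sqrt2$ and $u_2=(1,-2,1)^T/\sqrt6$. Put $u=u_1\sin\varphi+u_2\cos\varphi$. Since $\kappa\theta>1$, we can fix a small $\varphi>0$ such that

$$T:=1+\kappa\big(\tau^{-1}\sin^2\varphi-\theta\cos^2\varphi\big)<0.$$

Let $L=\epsilon uu^T$, so that $K:=L^\dagger=uu^T/\epsilon$. Let $\rho^*$ and $\chi^*$ be the density and response matrix of the Hamiltonian $\frac12L+\mathrm{Diag}(te_2)$. Set

$$V^*=\mathcal V(\rho^*),\qquad V_{ion}=\mathrm{Diag}(te_2-V^*).$$

Then $V^*$ is a solution. If we let first $\epsilon\to0$ and then $t\to\infty$, we have $\rho^*\to(\frac12,0,\frac12)^T$, and (2.1) gives $\chi^*\to\kappa u_1u_1^T$. We take $t$ large and then $\epsilon$ small, as required below.

*Uniqueness.* Given $V$ and $W$, put $x=F_2(V)$, $y=F_2(W)$ and $g(\xi)=F_2(W-\xi e_2)$. Lemma 2.1 gives $g'\le\beta g$. Hence, for every real $\xi$,

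$$\int_0^\xi g\le\frac y\beta\,(e^{\beta\xi}-1).$$

Moreover,

$$0\le D(W-\xi e_2,V)=D(W,V)-\xi x+\int_0^\xi g.$$

Taking $\xi=\beta^{-1}\log(x/y)$ yields $\beta D(W,V)\ge x\log(x/y)-x+y$.

Now let $W=V^*$, $d=V-V^*$ and $s=\rho^*-F(V)$. Add the last inequality to the one with $V$ and $W$ exchanged. By (2.4) and the concavity of the logarithm on $(0,1]$,

$$s^Td\ge\beta^{-1}(x-y)\log(x/y)\ge\beta^{-1}\log(1/\rho_2^*)\,s_2^2.$$

Since $r(V)=d+(K-\theta I)s$, it follows that

$$s^Tr(V)\ge\beta^{-1}\log(1/\rho_2^*)\,s_2^2+\epsilon^{-1}(u^Ts)^2-\theta\|s\|^2\ge\|s\|^2.\tag{4.1}$$

The last inequality holds for large $t$ and small $\epsilon$, because $s\in e^\perp$ and the functionals $s_2$ and $u^Ts$ are linearly independent on that plane.

If $r(V)=0$, then (4.1) gives $s=0$, and hence $d=0$. So the solution is unique. By Theorem 3.2, simple mixing converges to $V^*$ from every point while decreasing $\mathcal E$. This proves part 1.

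*Instability.* The matrix

$$\mathcal A=(I+\tau K)^{-1}\big(I+(K-\theta I)\chi^*\big)$$

leaves $e^\perp$ invariant. Expanding (4.1) to second order at $V^*$ gives $\chi^*+\chi^*(K-\theta I)\chi^*\succeq(\chi^*)^2$. Since $\chi^*$ is positive definite on $e^\perp$, we obtain $\det(\mathcal A|_{e^\perp})>0$. Its trace is

$$\mathrm{tr}(\mathcal A|_{e^\perp})=1+\frac{\epsilon+u^T\chi^*u}{\epsilon+\tau}-\theta\Big(\mathrm{tr}\,\chi^*-\frac{\tau\,u^T\chi^*u}{\epsilon+\tau}\Big),$$

which tends to $T<0$ in the limit above. Thus, for large $t$ and small $\epsilon$, both eigenvalues of $\mathcal A|_{e^\perp}$ have negative real part. For every $\alpha>0$, both eigenvalues of $I-\alpha\mathcal A|_{e^\perp}$ then have modulus greater than one.

Let $\Pi$ be the orthogonal projector onto $e^\perp$. Since $F(V)=F(\Pi V)$ and $Ke=0$, the scheme induces an analytic map $\hat G$ on $e^\perp$ with $\Pi V^{k+1}=\hat G(\Pi V^k)$. Its Jacobian at the fixed point $\Pi V^*$ is $I-\alpha\mathcal A|_{e^\perp}$. Hence $\hat G$ expands distances to $\Pi V^*$ near that point, in a suitable norm.

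If $r(V^k)\to0$, then $V^k$ is bounded, and it converges to $V^*$ by uniqueness. By the expansion property, $\hat G^k(\Pi V^0)=\Pi V^*$ for some $k$. Each $\hat G^k$ is analytic and nonconstant, since its Jacobian at $\Pi V^*$ is invertible. Each of these countably many conditions on $V^0$ therefore defines a null set. ∎

Theorems 4.2 and 4.3 give an exact threshold under (FD). A pair $(\tau,\alpha)$ for which (1.2) converges globally for all $L$, all $V_{ion}$ and all $\theta$-Lipschitz $\nabla E_{xc}$ exists **if and only if** $\beta\theta\le4$.

### 4.3 A Preconditioned Scheme with a Lagged Potential

The instability can be removed by updating the concave part of the potential only when a simple test holds. Under Assumption 3.1, define

$$\tilde r(V,\sigma)=V-BF(V)-\nabla\psi(\sigma),$$

so that $\tilde r(V,F(V))=r(V)$. Starting from $\sigma^0=F(V^0)$, compute

$$\begin{aligned}V^{k+1}&=V^k-(I+\kappa B)^{-1}\tilde r(V^k,\sigma^k),\\ \sigma^{k+1}&=\begin{cases}F(V^{k+1}),&\text{if }4\kappa\|\tilde r(V^{k+1},\sigma^k)\|\le\|F(V^{k+1})-\sigma^k\|,\\ \sigma^k,&\text{otherwise.}\end{cases}\end{aligned}\tag{4.2}$$

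Each step needs one eigenvalue solve and no energy evaluation. For concave $E_{xc}$ and $B=L^\dagger$, the matrix inverted is the elliptic preconditioner.

**Theorem 4.4.** Suppose that Assumption 3.1 holds. For every $V^0$, the sequence generated by (4.2) is bounded and $r(V^k)\to0$.

*Proof.* For fixed $\sigma$, Lemma 4.1 with $K=B$, $\tau=\kappa$ and $\theta=0$ shows that the update of $V$ is a contraction. Its factor $\nu<1$ does not depend on $\sigma$.

Suppose first that the test succeeds only finitely often. Then $\sigma^k$ is eventually a constant $\sigma$, and $V^k\to\bar V$ with $\tilde r(\bar V,\sigma)=0$. Passing to the limit in the failed tests gives $F(\bar V)=\sigma$. Hence $r(\bar V)=0$.

Otherwise, let $k_0=0$, and let $k_1<k_2<\cdots$ be the indices at which $\sigma$ is reset. Write

$$W=V^{k_j},\quad V=V^{k_{j+1}},\quad\sigma=F(W),\quad s=F(V)-\sigma.$$

Assumption 3.1 gives $\Phi(F(V))-\Phi(\sigma)\le(BF(V)+\nabla\psi(\sigma))^Ts$. By (2.5), Lemma 2.3 and the test,

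$$\mathcal E(V)-\mathcal E(W)\le-D(V,W)-\tilde r(V,\sigma)^Ts\le-\frac{\|s\|^2}{4\kappa}.$$

Thus $s\to0$ as $j\to\infty$. The test and the uniform continuity of $\nabla\psi$ then give

$$r(V)=\tilde r(V,\sigma)+\nabla\psi(\sigma)-\nabla\psi(F(V))\to0.$$

For $k_j\le k\le k_{j+1}$, the contraction property gives $\|V^k-V^{k_j}\|\le\|r(V^{k_j})\|/(1-\nu)$. The map $r$ is uniformly continuous on $\mathbb R^n$, because $F$ is Lipschitz. Hence $r(V^k)\to0$ along the whole sequence.

In both cases, $V^k=r(V^k)+\mathcal V(F(V^k))$ is bounded. ∎

## 5 Conclusion

Damping makes simple mixing globally convergent at every positive temperature, provided that the curvature of the interaction energy is bounded above. For $p\le n-2$, the largest step size that is safe for this class of functionals and all local ionic potentials is $\min\{1,2/(1+\Gamma)\}$. A particular problem may tolerate larger steps.

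For the elliptic preconditioner, the obstruction to parameters independent of $L$ is the exchange-correlation term, and lagging that term removes it. Our zero temperature results still require a positive gap. Table 1 compares the results.

**Table 1.** Global convergence results, with $\kappa=\beta/4$ or $\kappa=1/\delta$.

| Scheme | Assumptions | Parameters | Conclusion |
|---|---|---|---|
| (1.1), in [15] | $\lVert\nabla^2E_{xc}\rVert\le\theta$ and (1.3) | $\alpha<2/(1+\kappa(\lVert L^\dagger\rVert+\theta))$ | linear convergence |
| (1.1), in [10] | positive temperature, $C^2$ energy | $\alpha<\alpha_0$, not explicit | residual tends to zero |
| (1.1), Theorem 3.2 | Assumption 3.1 | $\alpha\le\alpha_*$ | residual tends to zero |
| (1.1), Theorem 3.5 | $p\le n-2$ | $\alpha>\alpha_*$ | a periodic orbit for some problem in the class |
| (1.2), Theorem 4.2 | $\nabla E_{xc}$ is $\theta$-Lipschitz, $\kappa\theta\le1$ | $\tau=\kappa$, $\alpha<1$ | convergence, linear if $\kappa\theta<1$ |
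| (1.2), Theorem 4.3 | (FD), $\kappa\theta>1$ | any fixed $\tau$ | some problem fails for all $\alpha$ |
| (4.2), Theorem 4.4 | Assumption 3.1 | no damping | residual tends to zero |
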